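# Schoenberg's correspondence for invariant positive definite independent kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Schoenberg's theorem, a conditionally negative definite kernel that is invariant under a group is, up to sign and on finitely supported measures of mass zero, a limit of invariant positive definite kernels. We ask whether continuous positive definite independent kernels have the same property on finitely supported measures with zero marginals. For a locally compact group $G$, we prove that they have it on $G\times Y$, whatever the second factor and its group, if and only if $G$ is abelian and has at most two linearly independent continuous homomorphisms to $\mathbb R$. We also decide the question for every pair of simply connected nilpotent Lie groups, with and without $2$-symmetry. The obstruction is a Korn inequality. On a product of two trees the property holds for arbitrary groups of automorphisms of the factors.

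**Contents.** 1. Introduction. 2. Definitions. 3. Approximation by positive definite kernels. 4. Korn inequalities and kernels that are not approximable. 5. Classification. 6. Proofs.

## 1. Introduction

Kernel criteria for the independence of two random variables, with values in $X$ and $Y$, evaluate a double integral
$$
\mathfrak I[\lambda]:=\int_{X\times Y}\int_{X\times Y}\mathfrak I((x,y),(x',y'))\,d\lambda(x,y)\,d\lambda(x',y')
$$
at the difference $\lambda$ between the joint law and the product of the marginal laws. For the HSIC, $\mathfrak I$ is a Kronecker product of positive definite (PD) kernels. For the distance covariance, it is a Kronecker product of conditionally negative definite (CND) kernels. Since $\lambda$ has zero marginals, Guella [8] proposed to admit every kernel that is nonnegative on such measures, and called these kernels positive definite independent (PDI). The theory is extended to several variables in [9].

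There are two classical ways to pass from a CND kernel $\gamma$ to PD kernels. The first fixes a base point. It gives the equivalence of distance covariance and HSIC [17] and extends to PDI kernels [8, Lemma 3.2], but it does not preserve symmetries. The second is Schoenberg's: the PD kernels $e^{-r\gamma}/r$ have every symmetry of $\gamma$, and on measures of mass zero they tend to $-\gamma$ as $r\to0$. Lemma 3.5 of [8] shows that no entrywise function can play this role for PDI kernels. It leaves open whether the conclusion can be reached by other means.

**Question.** Let $G$ act on $X$ and $H$ act on $Y$. Is every $G\times H$-invariant PDI kernel a limit of invariant PD kernels, on the finitely supported measures with zero marginals?

In statistical terms, we ask whether every invariant PDI criterion is a limit of squared maximum mean discrepancies with invariant kernels. This is so for the radial kernels of [8, Theorem 4.4], which are mixtures of Kronecker products. But consider on $\mathbb R^3\times\mathbb R^3$, with $u=x-x'$ and $v=y-y'$, the kernel
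$$
\mathfrak P:=2\langle u,v\rangle^2+(v_1u_2+2v_2u_1)^2+(v_2u_3+2v_3u_2)^2+(v_3u_1+2v_1u_3)^2. \tag{1}
$$
If $\lambda$ has zero marginals and $C_{jm}=\int y_jx_m\,d\lambda$, then
$$
\tfrac14\mathfrak P[\lambda]=2(\operatorname{tr}C)^2+(C_{12}+2C_{21})^2+(C_{23}+2C_{32})^2+(C_{31}+2C_{13})^2, \tag{2}
$$
so $\mathfrak P$ is PDI. We show that it is not a limit of translation invariant PD kernels. Its restriction to $\mathbb Z^3\times\mathbb Z^3$ does become a limit of invariant PD kernels when it is lifted to a product of two free groups, although no lift to nilpotent groups has this effect.

In Section 3 we give positive answers. The first is for products of trees, where a path ordered exponential replaces $e^{-r\gamma}$. The second is for $2$-symmetric kernels on groups with small first cohomology.

In Section 4 we show that limits of invariant PD kernels on a nilpotent group obey Korn inequalities, and we construct PDI kernels that violate them.

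Section 5 contains the main results. Theorem 5.1 determines the locally compact groups for which the answer is positive with every second factor. Theorem 5.2 settles all pairs of nilpotent groups that are simply connected Lie groups or are finitely generated and torsion free. For example, the answer is positive for continuous translation invariant kernels on $\mathbb R^p\times\mathbb R^q$ exactly when $\min(p,q)\le2$. On the square of the Heisenberg group it is positive for $2$-symmetric kernels and negative in general. We do not classify arbitrary pairs of groups.

The Euclidean threshold is dual to the theorems of Terpstra, Calderón and Choi on biquadratic forms [21, 3, 4], and the matrix of the form (2) is an example of Størmer's type [20]. The matrix valued Schoenberg theorems of [5, 7] do not address our question. They assume positivity whenever the total sum of the coefficients vanishes, which amounts to a CND kernel on the whole product.

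Section 2 fixes the notation and states the results that we quote. All proofs are in Section 6.

## 2. Definitions

**- Kernels**

Let $M(X)$ be the space of finitely supported real measures on $X$, and $M_0(X)$ the subspace of those with mass zero. Then $M_0(X)\otimes M_0(Y)$ is the space of finitely supported measures on $X\times Y$ with zero marginals. We write $f(a)=\int f\,da$, and $\mathfrak I[\lambda,\lambda']$ for the bilinear form of a kernel. Inserting a base point shows that, for a bilinear form $S$ on $M_0(X)$ and $a,a'\in M_0(X)$,
$$
\iint S(\delta_x-\delta_{x'},\delta_x-\delta_{x'})\,da(x)\,da'(x')=-S(a,a')-S(a',a). \tag{3}
$$

A Hermitian kernel $\gamma$ is **CND** if $\sum c_i\overline{c_j}\gamma(x_i,x_j)\le0$ whenever $\sum c_i=0$. By Schoenberg's theorem this holds if and only if $e^{-r\gamma}$ is PD for all $r>0$ [1, Chapter 3].

Kernels on $X\times Y$ are real and symmetric. Such a kernel is **PDI** if $\mathfrak I[\lambda]\ge0$ on $M_0(X)\otimes M_0(Y)$. It is **2-symmetric** if it does not change when $y$ and $y'$ are exchanged.

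A **$G$-space** is a Hausdorff space on which $G$ acts by homeomorphisms. A locally compact group always acts on itself by left translations. If $X$ is a $G$-space and $Y$ is an $H$-space, a kernel is **invariant** when
$$
\mathfrak I((gx,hy),(gx',hy'))=\mathfrak I((x,y),(x',y')),\qquad g\in G,\ h\in H.
$$
For a continuous invariant PDI kernel, completion of $M_0(X)\otimes M_0(Y)$ gives a real Hilbert space $\mathcal H$, a linear map $B$ into $\mathcal H$, and commuting orthogonal actions $\pi$ of $G$ and $\rho$ of $H$. Writing $B(a,b)=B(a\otimes b)$, we have
$$
\mathfrak I[\lambda,\lambda']=\langle B\lambda,B\lambda'\rangle,\qquad \pi(g)\rho(h)B(a,b)=B(ga,hb). \tag{4}
$$
The vector $B(\delta_x-\delta_{x'},\delta_y-\delta_{y'})$ depends continuously on the four points. We denote by $P$ and $Q$ the orthogonal projections onto the $G$-fixed and the $H$-fixed vectors. They commute with $\pi$, with $\rho$ and with each other.

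**- Representations and cocycles**

Representations of locally compact groups are strongly continuous, and orthogonal unless we say otherwise. We put $\pi(a)=\int\pi(g)\,da(g)$ and use the following classical facts.

1. The projection onto the fixed vectors is a strong limit of operators $\pi(\mu)$, where $\mu$ is a finitely supported probability (the mean ergodic theorem).
2. The commutant $\mathbb F$ of an irreducible representation is $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$. An irreducible unitary representation of dimension $n$, regarded as real, is a multiple of an irreducible orthogonal one whose dimension over $\mathbb F$ is at least $n/2$.
3. The irreducible unitary representations separate the points of $G$ [12, §22]. If their dimensions are bounded, $G$ has an open abelian subgroup of finite index [15].

The **rank** $\operatorname{rk}G$ is the dimension of the space of continuous homomorphisms $G\to\mathbb R$.

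A **cocycle** is a linear map $\alpha:M_0(G)\to\mathcal H$ such that $\alpha(ga)=\pi(g)\alpha(a)$ and $g\mapsto\alpha(\delta_g-\delta_e)$ is continuous. The cocycles $a\mapsto\pi(a)\xi$ are the **coboundaries**. A group has **property $H_T$** if, in a representation without nonzero fixed vectors, every cocycle is a pointwise limit of coboundaries. This is Shalom's notion [18], except that we only require pointwise convergence.

**- Nilpotent groups**

Fix $d,s\ge2$. Let $\mathfrak n$ be the free nilpotent Lie algebra of step $s$ on generators $X_1,\dots,X_d$, and let $N$ be its simply connected group. We regard the $X_j$ as left invariant vector fields.

By Malcev's theory [16, Chapter II], the elements $\sigma_j=\exp X_j$ generate a cocompact lattice $\Gamma$, which is the free nilpotent group of step $s$. More generally, a finitely generated torsion free nilpotent group is a cocompact lattice in a simply connected nilpotent Lie group of the same rank. This Malcev completion does not change on passing to a subgroup of finite index.

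**Theorem 2.1** (Folland [6, Sections 3 and 4]). *The closure $\mathcal L$ of $-\sum X_j^2$ on $C_c^\infty(N)$ is self-adjoint, nonnegative and injective in $L^2(N)$. For each integer $n\ge1$, the space $C_c^\infty(N)$ is a core for $\mathcal L^{n/2}$, and*
$$
\|X_{j_1}\cdots X_{j_n}\varphi\|_2\le C_n\|\mathcal L^{n/2}\varphi\|_2,\qquad \varphi\in C_c^\infty(N).
$$

The homogeneous inequality stated here follows from Folland's equivalence of Sobolev norms by dilation.

## 3. Approximation by positive definite kernels

**Definition 3.1.** A continuous invariant PDI kernel $\mathfrak I$ is **approximable** if there is a net of continuous invariant PD kernels $K_i$ on $X\times Y$ such that $K_i[\lambda]\to\mathfrak I[\lambda]$ for every $\lambda\in M_0(X)\otimes M_0(Y)$.

We use the same word for quadratic forms on $M_0(X)\otimes M_0(Y)$, and limits of forms are always pointwise. The approximable forms make up a closed convex cone.

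A **product form** is the form of a kernel $\operatorname{Re}[\gamma(x,x')\varsigma(y,y')]$, where $\gamma$ and $\varsigma$ are continuous invariant Hermitian CND kernels.

**Lemma 3.2.** *Every product form is approximable.*

For a general PDI kernel the coefficients to be exponentiated are operators that need not commute. On a tree we can multiply their exponentials along the unique path between two vertices.

**Theorem 3.3.** *Let $X$ and $Y$ be the vertex sets of two trees, with the discrete topology, and let arbitrary groups $G$ and $H$ act on them by automorphisms. Then every invariant PDI kernel on $X\times Y$ is approximable. In particular, this holds on a product of two free groups.*

The approximating kernels are given by Equation (7). For the tree distance, that formula gives multiples of Haagerup's kernels $e^{-t\,d(x,x')}$ [11]. Products of operators along reduced words were used by Bożejko to construct PD kernels [2].

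The next result needs $2$-symmetry, as Theorem 5.2 will show.

**Theorem 3.4.** *Let $G$ and $H$ be locally compact groups with property $H_T$, each of rank at most $2$. Then every continuous invariant $2$-symmetric PDI kernel on $G\times H$ is approximable.*

Nilpotent groups have property $H_T$ by a theorem of Guichardet [10], whose short proof is recalled in Lemma 6.3. Further examples, among them the lamplighter and the solvable Baumslag–Solitar groups, are given in [18].

## 4. Korn inequalities and kernels that are not approximable

Let $L\subset\mathbb C^{d\times k}$ be the subspace defined by finitely many equations $\sum_{j,m}c^\nu_{jm}C_{jm}=0$. For a smooth function $f=(f_1,\dots,f_k)$ on $N$, put
$$
D_\nu f=\sum_{j,m}c^\nu_{jm}X_jf_m .
$$

**Theorem 4.1.** *If $L$ contains no matrix of rank one, there is a constant $C$ such that*
$$
\sum_{j,m}\|X_jf_m\|_2^2\le C\sum_\nu\|D_\nu f\|_2^2,\qquad f\in C_c^\infty(N)^k. \tag{5}
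$$

In Euclidean space this rank one condition goes back to Smith [19]. On stratified groups, coercive estimates for operators with finite dimensional kernel are proved in [13], and inequalities of Korn type appear in [22]. What we need is that the Euclidean condition suffices in every step $s$, and we include a proof.

A **nilpotent frame** on a locally compact group $H$ is a continuous homomorphism $\ell:H\to\mathbb R^d$, $d\ge2$, for which there are $s_1,\dots,s_d\in H$ that generate a nilpotent subgroup and satisfy $\ell(s_j)=e_j$. Every nilpotent group of rank at least $d$ has one: take $d$ independent homomorphisms and change the basis of $\mathbb R^d$. For $\lambda\in M_0(X)\otimes M_0(H)$ we write
$$
\lambda_j=(\mathrm{id}\otimes\ell_j)\lambda\in M_0(X).
$$

**Theorem 4.2.** *Let $\ell:H\to\mathbb R^d$ be a nilpotent frame, $X$ a set, $\mathcal H$ a real Hilbert space and $\beta=(\beta_1,\dots,\beta_d):M_0(X)\to\mathcal H^d$ a linear map. Suppose that the closure of the range of $\beta$ contains elements $(v_{1m},\dots,v_{dm})$, $1\le m\le k$, such that*
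$$
L:=\operatorname{span}_{\mathbb C}\{[\langle v_{jm},w\rangle]_{j,m}:\ w\in\mathcal H\}
$$
*is nonzero and contains no matrix of rank one. Then the form $\|\sum_j\beta_j(\lambda_j)\|^2$ is not a limit of forms of $H$-invariant PD kernels on $X\times H$, continuous or not.*

To apply this theorem we must realize such forms by invariant kernels. We call cocycles $\alpha_1,\dots,\alpha_k$ in a representation on $\mathcal H\ne0$ **independent** if $(\alpha_1,\dots,\alpha_k)$ has dense range in $\mathcal H^k$.

**Lemma 4.3.** *Linearly independent continuous homomorphisms $G\to\mathbb R$ define independent cocycles. If $\pi$ is nontrivial and irreducible, and $\xi_1,\dots,\xi_k$ are linearly independent over its commutant, then the coboundaries $a\mapsto\pi(a)\xi_m$ are independent.*

**Corollary 4.4.** *Let $G$ and $H$ be locally compact groups. If $G$ has three independent cocycles and $H$ has a nilpotent frame with values in $\mathbb R^3$, then some continuous invariant $2$-symmetric PDI kernel on $G\times H$ is not approximable.*

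Without $2$-symmetry there are smaller examples. We say that a frame **has areas** if there are continuous functions $u_{jl}:H\to\mathbb R$ with
$$
u_{jl}(hh')=u_{jl}(h)+u_{jl}(h')+\ell_j(h)\ell_l(h'),\qquad 1\le j,l\le d. \tag{6}
$$
For instance, let $\Lambda=\mathbb Z^3\times\mathbb Z^{3\times3}$ with the product
$$
(p,u)(p',u')=(p+p',\,u+u'+p\,p'^{T}).
$$
This group is nilpotent of step two, and both $p$ and $(p_1,p_2)$ are nilpotent frames with areas.

**Corollary 4.5.** *Let $G$ and $H$ be locally compact groups, and let $\ell:H\to\mathbb R^d$ be a nilpotent frame with areas. Let $G$ have an irreducible representation on $\mathcal H$ with commutant $\mathbb F$, and assume one of the following:*

*(i) $d=2$ and $\dim_{\mathbb F}\mathcal H\ge2$;*

*(ii) $d=3$, $\mathbb F=\mathbb H$ and $\dim_{\mathbb F}\mathcal H=1$.*

*Then some continuous invariant PDI kernel on $G\times H$ is not approximable.*

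## 5. Classification

It is remarked in [8] that symmetry can force a PDI kernel to be a mixture of Kronecker products. The next theorem determines when invariance under a group acting on itself does so for every second factor. It also shows that this is the only way for approximation to hold with every second factor.

**Theorem 5.1.** *For a locally compact group $G$ the following conditions are equivalent:*

*(i) For every group $H$ and every $H$-space $Y$, every continuous invariant PDI kernel on $G\times Y$ is approximable.*

*(ii) Every continuous invariant PDI kernel on $G\times\Lambda$ is approximable.*

*(iii) $G$ is abelian and $\operatorname{rk}G\le2$.*

*(iv) For every group $H$ and every $H$-space $Y$, the form of every continuous invariant PDI kernel on $G\times Y$ is a limit of finite sums of product forms.*

For nilpotent groups we can decide each pair separately.

**Theorem 5.2.** *Let each of $G$ and $H$ be a simply connected nilpotent Lie group or a finitely generated torsion free nilpotent group.*

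*(i) All continuous invariant PDI kernels on $G\times H$ are approximable if and only if one of the groups is abelian of rank at most $2$.*

*(ii) All continuous invariant $2$-symmetric PDI kernels on $G\times H$ are approximable if and only if one of the groups is abelian of rank at most $2$, or both have rank at most $2$.*

The failure also occurs among the kernels that define metrics on couplings, which are called PDI-Characteristic in [8]. It rules out every procedure that does not depend on how the points are labelled, whether entrywise or not.

**Corollary 5.3.** *(i) For locally compact abelian groups $G$ and $H$, all continuous invariant PDI kernels on $G\times H$ are approximable if and only if $\min(\operatorname{rk}G,\operatorname{rk}H)\le2$. The criterion is the same for $2$-symmetric kernels.*

*(ii) On $\mathbb R^3\times\mathbb R^3$, neither $\mathfrak P$ nor the PDI-Characteristic kernel $\mathfrak P+\|x-x'\|\,\|y-y'\|$ is approximable.*

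*(iii) Let $X$ and $Y$ be countably infinite sets. There is no net of maps $T_i$, from $2$-symmetric PDI kernels to PD kernels on $X\times Y$, that commute with the bijections of $X$ and of $Y$ and satisfy $T_i(\mathfrak I)[\lambda]\to\mathfrak I[\lambda]$ for all $\mathfrak I$ and all $\lambda\in M_0(X)\otimes M_0(Y)$.*

For a fixed pair of groups, approximability is strictly weaker than being a limit of sums of product forms.

**Corollary 5.4.** *Let $F_3$ be the free group on three generators. The lift of $\mathfrak P$ through $F_3\times F_3\to\mathbb Z^3\times\mathbb Z^3$ is approximable, but its form is not a limit of finite sums of product forms.*

## 6. Proofs

### 6.1. Section 3

**Proof of Lemma 3.2.** By Schoenberg's theorem, $K_r=r^{-2}\operatorname{Re}(e^{-r\gamma}\otimes e^{-r\varsigma})$ is PD. It is continuous and invariant. On measures with zero marginals it has the same form as
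$$
r^{-2}\operatorname{Re}\big[(1-e^{-r\gamma})\otimes(1-e^{-r\varsigma})\big],
$$
which tends to $\operatorname{Re}(\gamma\otimes\varsigma)$ as $r\to0$. ∎

For trees we treat one variable at a time.

**Lemma 6.1.** *Let $G$ act by automorphisms on a tree with vertex set $X$, and let $H$ act linearly on a real vector space $V$. Every $G\times H$-invariant semi-inner product on $M_0(X)\otimes V$ is a limit of restrictions of invariant semi-inner products on $M(X)\otimes V$.*

**Proof.** Take $\mathcal H,B,\pi,\rho$ as in (4). Fix a finite subtree, with set of oriented edges $E_0$, and a vertex $o$ in it. It suffices to obtain convergence on the elements supported in this subtree.

For an oriented edge $e$ from $x$ to $x'$, define $\beta_e:V\to\mathcal H$ by $\beta_ev=B(\delta_{x'}-\delta_x,v)$ if $e\in GE_0$, and by $\beta_e=0$ otherwise. Then $\beta_{ge}=\pi(g)\beta_e$, and reversing $e$ changes the sign of $\beta_e$.

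Let $\mathcal K$ be the Hilbert space obtained from $V$ with the $H$-invariant seminorm $(\sum_{e\in E_0}\|\beta_ev\|^2)^{1/2}$. Every $\beta_e$ extends to an $H$-equivariant contraction $\mathcal K\to\mathcal H$. On $\mathcal K\oplus\mathcal H$ put
$$
T_e=\begin{pmatrix}0&-\beta_e^*\\ \beta_e&0\end{pmatrix},\qquad U_r(x',x)=\exp(rT_{e_n})\cdots\exp(rT_{e_1}),
$$
where $e_1,\dots,e_n$ is the path from $x$ to $x'$.

The operators $U_r$ are orthogonal because $T_e$ is skew-adjoint. Backtracking steps cancel, so $U_r(x'',x')U_r(x',x)=U_r(x'',x)$. Hence, regarding $v,v'\in V$ as elements of $\mathcal K$, the formula
$$
\langle\delta_x\otimes v,\delta_{x'}\otimes v'\rangle_r:=\frac{\langle U_r(x',x)v,v'\rangle}{r^2}=\frac{\langle U_r(o,x)v,U_r(o,x')v'\rangle}{r^2} \tag{7}
$$
defines a semi-inner product on $M(X)\otimes V$. It is $H$-invariant because $H$ commutes with every $T_e$. It is $G$-invariant because $T_{ge}$ is the conjugate of $T_e$ by $1\oplus\pi(g)$, which fixes $\mathcal K$ pointwise.

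Finally, let $\lambda=\sum_x\delta_x\otimes v_x$ be supported in the subtree, with $\sum v_x=0$. Then
$$
U_r(o,x)v_x=v_x+rB(\delta_o-\delta_x,v_x)+O(r^2).
$$
Therefore $r^{-1}\sum_xU_r(o,x)v_x\to-B\lambda$, and $\langle\lambda,\lambda\rangle_r\to\|B\lambda\|^2$. ∎

**Proof of Theorem 3.3.** Lemma 6.1 with $V=M_0(Y)$ approximates the form of $\mathfrak I$ by invariant semi-inner products on $M(X)\otimes M_0(Y)$. Apply the lemma to each of these, with the tree $Y$ and $V=M(X)$. We obtain invariant semi-inner products on $M(X)\otimes M(Y)$, that is, invariant PD kernels. A free group is the vertex set of its Cayley tree. ∎

The next lemma is an equivariant version of the separability theorem of [14] for $2\times N$ matrices that equal their partial transpose. In the setting of (4), call a bounded operator $A$ on $\mathcal H$ **balanced** if $\langle AB(a,b),B(a',b')\rangle$ is symmetric in $a$ and $a'$.

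**Lemma 6.2.** *Let $X=G$ be locally compact with $\operatorname{rk}G\le2$. Let $R\le P$ be a balanced orthogonal projection that commutes with $\rho$. Then $\|RB\lambda\|^2$ is a limit of finite sums of product forms.*

**Proof.** The range of $R$ is fixed by $G$, so $g\mapsto RB(\delta_g-\delta_e,b)$ is a continuous homomorphism. Choose a basis $(\ell_i)$ of the continuous homomorphisms $G\to\mathbb R$, and $a_i\in M_0(G)$ with $\ell_i(a_j)=\delta_{ij}$. With the $H$-equivariant maps $\beta_i=RB(a_i,\cdot)$ we get
$$
RB\lambda=\beta_1b_1+\beta_2b_2,\qquad b_i:=(\ell_i\otimes\mathrm{id})\lambda\in M_0(Y).
$$
If the rank is less than $2$, the missing $\ell_i$ and $\beta_i$ are taken to be zero. Since $R$ is balanced, $\langle\beta_1b,\beta_2b'\rangle=\langle\beta_2b,\beta_1b'\rangle$.

For $\varepsilon>0$, complete $M_0(Y)$ with respect to $\|b\|_\varepsilon^2=\|\beta_1b\|^2+\varepsilon\|\beta_2b\|^2$. On the completion there is a bounded self-adjoint operator $T$, commuting with $H$, such that $\langle Tb,b'\rangle_\varepsilon=\langle\beta_2b,\beta_1b'\rangle$. The Cauchy–Schwarz inequality gives $\|Tb\|_\varepsilon\le\|\beta_2b\|$. Completing the square,
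$$
\|RB\lambda\|^2+\varepsilon\|\beta_2b_1\|^2=\|b_1+Tb_2\|_\varepsilon^2+\big(\|\beta_2b_2\|^2-\|Tb_2\|_\varepsilon^2\big).
$$
Approximate $T$ in norm by finite sums $\sum t_mE_m$, where the $E_m$ are spectral projections of $T$ with sum $1$. The first term on the right is then a limit of the sums $\sum_m\|E_m(b_1+t_mb_2)\|_\varepsilon^2$.

Each of these summands, and also the term in parentheses, can be written as $q((\ell\otimes\mathrm{id})\lambda)$. Here $\ell$ is a continuous homomorphism, and $q$ is a nonnegative $H$-invariant quadratic form dominated by a multiple of $\|\beta_1b\|^2+\|\beta_2b\|^2$. By (3), this is the form of
$$
\tfrac14(\ell(x)-\ell(x'))^2\,q(\delta_y-\delta_{y'}).
$$
Both factors are invariant and CND, and the second is continuous by the domination. Let $\varepsilon\to0$. ∎

**Proof of Theorem 3.4.** Put $B'=(1-P)(1-Q)B$. Then
$$
\mathfrak I[\lambda]=\|PB\lambda\|^2+\|(1-P)QB\lambda\|^2+\|B'\lambda\|^2.
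$$
By $2$-symmetry the identity operator is balanced. Applying this to $ga$ and $hb$ gives
$$
\langle\pi(g)\rho(h)B(a,b),B(a',b')\rangle=\langle\pi(g)^{-1}\rho(h)B(a',b),B(a,b')\rangle,
$$
so $(\pi(g)+\pi(g)^{-1})\rho(h)$ is balanced. The balanced operators form a weakly closed linear space. By the mean ergodic theorem it contains $\rho(h)$ and $P\rho(h)$, and therefore $P$, $Q$ and $PQ$.

For a self-adjoint operator, symmetry in $a,a'$ is equivalent to symmetry in $b,b'$. Thus Lemma 6.2 applies to $P$ and, with the factors exchanged, to $(1-P)Q$. By Lemma 3.2 the first two terms are approximable.

For the third, fix finitely many $a_i\in M_0(G)$ and $b_1,\dots,b_n\in M_0(H)$. The map $\alpha(a)=(B'(a,b_j))_j$ is a cocycle, and the closure of its range is an invariant subspace without nonzero fixed vectors. By property $H_T$, some vector $\zeta$ in that closure makes every $\alpha(a_i)-\pi(a_i)\zeta$ as small as we wish. We may take $\zeta=\alpha(c)$ with $c\in M_0(G)$. Thus $B'(a_i,b_j)$ is close to $\pi(a_i)B'(c,b_j)$.

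Next, $B'(c,\cdot)$ is a cocycle of $H$ in a representation without nonzero fixed vectors. So there is a vector $\xi$ for which all $B'(a_i,b_j)-\pi(a_i)\rho(b_j)\xi$ are small. The continuous invariant PD kernels $\langle\pi(g)\rho(h)\xi,\pi(g')\rho(h')\xi\rangle$ therefore approximate the third term. ∎

**Lemma 6.3** (Guichardet). *A nilpotent locally compact group has property $H_T$.*

**Proof.** We use induction on the step, starting from the trivial group. Let $\alpha$ be a cocycle in a representation without nonzero fixed vectors, and let $Z$ be the center. For $c\in M_0(Z)$,
$$
\pi(c)\alpha(a)=\alpha(c*a)=\pi(a)\alpha(c).
$$
The space of $Z$-fixed vectors and its orthogonal complement are invariant, and we treat them separately.

On the complement take $c=\delta_e-\mu$, with $\pi(\mu)\to0$ strongly. The identity exhibits $\alpha$ as a limit of coboundaries. On the $Z$-fixed vectors it shows that $\alpha(c)$ is fixed by $G$, hence zero. There $\alpha$ descends to $G/Z$, and the induction hypothesis applies. ∎

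### 6.2. Section 4

**Proof of Theorem 4.1.** Let $U$ be the complex enveloping algebra of $\mathfrak n$, graded by $\deg X_j=1$. Let $W$ be the quotient of the left module $U^k$ by the submodule generated by the rows $(\sum_jc^\nu_{jm}X_j)_{m}$. We first show that the graded module $W$ has finite dimension.

Choose a homogeneous basis $Z_1,\dots,Z_p$ of $[\mathfrak n,\mathfrak n]$, ordered by nondecreasing degree. The spaces $\mathfrak a_i=\operatorname{span}(Z_{i+1},\dots,Z_p)$ are ideals, and $[\mathfrak n,Z_i]\subset\mathfrak a_i$. Put $W_i=W/\mathfrak a_iW$, so that $W_p=W$.

The module $W_0$ is finitely generated over the commutative ring $\mathbb C[X_1,\dots,X_d]$. A linear functional on its fiber at $\omega\in\mathbb C^d$ is a vector $w\in\mathbb C^k$ with $\omega w^T\in L$. By hypothesis the fiber vanishes when $\omega\ne0$. Nakayama's lemma and the Nullstellensatz give $\dim W_0<\infty$.

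Suppose that $\dim W_{i-1}<\infty$. On $W_i$, the element $Z_i$ commutes with $U$ and raises degrees, and $W_i/Z_iW_i=W_{i-1}$. By induction on the degree, homogeneous lifts of a homogeneous basis of $W_{i-1}$ generate $W_i$ over $\mathbb C[Z_i]$.

Hence $W_i/(Z_i-1)W_i$ is a finite dimensional $\mathfrak n$-module on which $Z_i$ acts as the identity. But $Z_i$ is a sum of commutators and has trace zero, so this module is zero. The finitely generated $\mathbb C[Z_i]$-module $W_i$ therefore has no free summand, and $\dim W_i<\infty$.

It follows that $W$ vanishes in degree $2n$ for some $n\ge1$. So there are $R_{m\nu}\in U$, homogeneous of degree $2n-1$, such that
$$
\mathcal L^nf_m=\sum_\nu R_{m\nu}D_\nu f,\qquad f\in C_c^\infty(N)^k.
$$
Each formal adjoint $R_{m\nu}^*$ is a combination of words of length $2n-1$ in the $X_j$. By Theorem 2.1, for $\varphi\in C_c^\infty(N)$,
$$
|\langle\mathcal L^{1/2}f_m,\mathcal L^{n-1/2}\varphi\rangle|\le\sum_\nu\|D_\nu f\|_2\|R_{m\nu}^*\varphi\|_2\le C'\,\|\mathcal L^{n-1/2}\varphi\|_2\sum_\nu\|D_\nu f\|_2 .
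$$
The functions $\mathcal L^{n-1/2}\varphi$ are dense in $L^2(N)$, being the image of a core under an injective self-adjoint operator. Since $\|\mathcal L^{1/2}f_m\|_2^2=\sum_j\|X_jf_m\|_2^2$, inequality (5) follows. ∎

By summing over coordinates, (5) also holds for functions with values in a Hilbert space, with the same constant.

**Proof of Theorem 4.2.** Suppose that the form is the limit of the forms of $H$-invariant PD kernels $K_i$. For $s$ large enough there is a homomorphism $\Gamma\to H$ with $\sigma_j\mapsto s_j$. Pulling everything back, we may assume that $H=\Gamma$. Then $\ell$ extends to the homomorphism $N\to\mathbb R^d$ with $X_j\ell=e_j$. Since $L$ is spanned by real matrices, it has real defining equations $c^\nu$. Let $C$ be the corresponding constant in (5).

We first interpolate from $\Gamma$ to $N$. Choose a real $\chi\in C_c^\infty(N)$ with $\sum_{h\in\Gamma}\chi(h^{-1}z)=1$ for all $z$. The function $t(z)=\ell(z)-\sum_h\chi(h^{-1}z)\ell(h)$ is invariant under left translation by $\Gamma$. Define
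$$
\mu_z=\sum_{h\in\Gamma}\chi(h^{-1}z)\Big(\delta_h+\sum_jt_j(z)(\delta_{h\sigma_j}-\delta_h)\Big)\in M(\Gamma).
$$
This measure has mass one, and satisfies $\ell(\mu_z)=\ell(z)$ and $\mu_{hz}=h\mu_z$. Its derivatives $\mu_z^j=X_j\mu_z$ therefore satisfy
$$
\mu^j_z\in M_0(\Gamma),\qquad \ell(\mu_z^j)=e_j,\qquad \mu^j_{hz}=h\mu^j_z. \tag{8}
$$

Fix $a_1,\dots,a_k\in M_0(X)$. Write $K_i[\lambda,\lambda']=\langle\Phi_i\lambda,\Phi_i\lambda'\rangle$ on $M(X\times\Gamma)$, and put $F_m(z)=\Phi_i(a_m\otimes\mu_z)$. These functions are smooth. By the invariance of $K_i$, all inner products between the $F_m(z)$ and the $X_jF_m(z)$ are $\Gamma$-periodic, and so they are bounded.

Dilating and normalizing a fixed test function gives $\varphi_R\in C_c^\infty(N)$ with $\|\varphi_R\|_2=1$ and $\|X_j\varphi_R\|_2\to0$. Apply (5) to $\varphi_RF$ and let $R\to\infty$, with $i$ fixed. We obtain
$$
\inf_z\sum_{j,m}\|X_jF_m(z)\|^2\le C\sup_z\sum_\nu\|D_\nu F(z)\|^2. \tag{9}
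$$

For $z$ in a compact set that meets every $\Gamma$-orbit, the measures $\mu_z^j$ lie in a bounded subset of a finite dimensional space. By (8) and polarization, along the net we have
$$
\langle X_jF_m(z),X_{j'}F_{m'}(z)\rangle=K_i[a_m\otimes\mu_z^j,\,a_{m'}\otimes\mu_z^{j'}]\longrightarrow\langle\beta_j(a_m),\beta_{j'}(a_{m'})\rangle,
$$
uniformly in $z$. So (9) gives
$$
\sum_{j,m}\|\beta_j(a_m)\|^2\le C\sum_\nu\Big\|\sum_{j,m}c^\nu_{jm}\beta_j(a_m)\Big\|^2 .
$$
The constant does not depend on the $a_m$, so the inequality remains true with $v_{jm}$ in place of $\beta_j(a_m)$. Its right side then vanishes by the definition of $L$. Hence all $v_{jm}$ are zero, which contradicts $L\ne0$. ∎

**Proof of Lemma 4.3.** The first assertion holds because the values of $k$ linearly independent homomorphisms span $\mathbb R^k$.

For the second, put $\xi=(\xi_1,\dots,\xi_k)$, and let $E$ be the projection onto the orthogonal complement of $\pi(M_0(G))\xi$ in $\mathcal H^k$. It commutes with $G$, so it is a matrix with entries in the commutant. We have $\pi(a)E\xi=0$ for all $a\in M_0(G)$. Thus $E\xi$ is a fixed vector, and so it is zero. Linear independence gives $E=0$. ∎

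**Proof of Corollary 4.4.** Define $w_{jm}\in\mathbb R^4$, for $1\le j,m\le3$, by
$$
\sum_{j,m}C_{jm}w_{jm}=\big(\sqrt2\operatorname{tr}C,\ C_{12}+2C_{21},\ C_{23}+2C_{32},\ C_{31}+2C_{13}\big).
$$
Apart from the squared norms, the only nonzero inner products are
$$
\langle w_{jj},w_{mm}\rangle=\langle w_{jm},w_{mj}\rangle=2,\qquad j\ne m.
$$
Hence $\langle w_{jm},w_{j'm'}\rangle$ is symmetric in $j,j'$, and also in $m,m'$.

Let $\alpha_1,\alpha_2,\alpha_3$ be independent cocycles. Put $\beta_j=\sum_m\alpha_m\otimes w_{jm}$ and
$$
\mathfrak I((x,y),(x',y'))=\tfrac14\Big\|\sum_j\big(\ell_j(y)-\ell_j(y')\big)\,\beta_j(\delta_x-\delta_{x'})\Big\|^2. \tag{10}
$$
This kernel is continuous, invariant and $2$-symmetric. Expand the square and apply (3) in each variable. The four resulting terms are equal, by the two symmetries just noted. We obtain $\mathfrak I[\lambda]=\|\sum_j\beta_j(\lambda_j)\|^2$, so $\mathfrak I$ is PDI. When $G=H=\mathbb R^3$ and $\alpha_m,\ell_j$ are the coordinates, (10) is $\mathfrak P/4$, and this proves (2).

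Fix a unit vector $\eta$. By independence we may take $v_{jm}=\eta\otimes w_{jm}$ in Theorem 4.2. Then $L$ consists of the complex matrices
$$
\begin{pmatrix}t&z_1&2z_3\\2z_1&t&z_2\\z_3&2z_2&t\end{pmatrix}. \tag{11}
$$
A matrix of rank at most one satisfies $C_{11}C_{22}C_{33}=C_{12}C_{23}C_{31}=C_{21}C_{32}C_{13}$. Here this reads $t^3=z_1z_2z_3=8z_1z_2z_3$, so $t=0$. The principal minors of order two then give $z_1=z_2=z_3=0$. Thus Theorem 4.2 applies. ∎

**Proof of Corollary 4.5.** By (6), the continuous invariant function $\tau_{jl}(h,h')=-u_{jl}(h^{-1}h')$ differs from $\ell_j(h)\ell_l(h')$ by a function of $h$ plus a function of $h'$. Given $\xi_1,\dots,\xi_d\in\mathcal H$, let $\mathfrak I$ be the symmetric part of
$$
((g,h),(g',h'))\mapsto\sum_{j,l}\langle\pi(g)\xi_j,\pi(g')\xi_l\rangle\,\tau_{jl}(h,h').
$$
It is continuous and invariant, and $\mathfrak I[\lambda]=\|\sum_j\pi(\lambda_j)\xi_j\|^2$. We apply Theorem 4.2 with $\beta_j(a)=\pi(a)\xi_j$.

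In case (i), take $\xi_1,\xi_2$ independent over $\mathbb F$. By Lemma 4.3 we may choose $v_{jm}=\delta_{jm}\eta$ with $\eta\ne0$. Then $L$ consists of the multiples of the $2\times2$ identity matrix, and none of them has rank one.

In case (ii), identify $\mathcal H$ with $\mathbb H$ so that the commutant acts on the right. The operators $\pi(a)$, $a\in M_0(G)$, are left multiplications, and by Lemma 4.3 with $k=1$ all of them occur. Take $(\xi_1,\xi_2,\xi_3)=(1,\mathbf i,\mathbf j)$ and $v_{jm}=\epsilon_m\xi_j$, where $\epsilon_1,\dots,\epsilon_4$ is the standard basis of $\mathbb H$.

The rows of a matrix in $L$ are then the coordinates of $w$, $-w\mathbf i$ and $-w\mathbf j$, for some $w\in\mathbb H\otimes\mathbb C$. Rank one would make $w$ a common eigenvector of the right multiplications by $\mathbf i$ and $\mathbf j$. This is impossible, because they are invertible and anticommute. ∎

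### 6.3. Section 5

**Proof of Theorem 5.1.** Condition (iv) implies (i) by Lemma 3.2, and (i) contains (ii).

*(ii) implies (iii).* If $\operatorname{rk}G\ge3$, then (ii) fails by Lemma 4.3 and Corollary 4.4. If $G$ is not abelian, it has an irreducible representation with noncommutative image. This excludes dimension one over $\mathbb F=\mathbb R$ or $\mathbb F=\mathbb C$. So one of the two cases of Corollary 4.5 applies with $H=\Lambda$, and (ii) fails again.

*(iii) implies (iv).* Write $G$ additively, and split
$$
\mathfrak I[\lambda]=\|PB\lambda\|^2+\|(1-P)B\lambda\|^2.
$$
Let $\check a$ be the image of $a$ under $x\mapsto-x$. By translation invariance, $\mathfrak I[a\otimes b,a'\otimes b']$ depends on $a$ and $a'$ only through $a*\check a'$. Since convolution is commutative, every finitely supported probability $\mu$ satisfies
$$
\langle\pi(\mu)B(a,b),B(a',b')\rangle=\langle\pi(\mu)B(\check a',b),B(\check a,b')\rangle .
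$$
In the limit we may replace $\pi(\mu)$ by $P$. Moreover $PB(\check a,b)=-PB(a,b)$, because $x\mapsto PB(\delta_x-\delta_0,b)$ is a homomorphism. Hence $P$ is balanced, and Lemma 6.2 deals with the first term.

The second term is a limit of forms $\|\pi(c)B\lambda\|^2$ with $c=\delta_0-\mu$. Fix such a $c$. The corresponding form is that of the continuous invariant kernel
$$
\phi_{y,y'}(x-x'):=\mathfrak I[(\delta_x*c)\otimes\delta_y,\ (\delta_{x'}*c)\otimes\delta_{y'}].
$$
This kernel is nonnegative on all of $M(G)\otimes M_0(Y)$, because $c$ has mass zero.

Let $\Theta$ be the compact group of all characters of $G$, continuous or not. For a finite nonempty set $F\subset G$ and $\theta\in\Theta$, put
$$
\kappa_\theta(y,y')=\frac1{|F|}\sum_{s,t\in F}\overline{\theta(s-t)}\,\phi_{y,y'}(s-t).
$$
By the nonnegativity just noted, $-\kappa_\theta$ is a continuous invariant Hermitian CND kernel on $Y$. So $\operatorname{Re}[\theta(x-x')\kappa_\theta(y,y')]$ gives a product form whenever $\theta$ is continuous. The orthogonality of characters yields
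$$
\int_\Theta\theta(x-x')\kappa_\theta(y,y')\,d\theta=\frac{|F\cap(F+x-x')|}{|F|}\,\phi_{y,y'}(x-x').
$$
The integrand is continuous in $\theta$, and the continuous characters are dense in $\Theta$ [12, §26]. Taking real parts, we see that the form of the right side is a limit of convex combinations of product forms. Finally, let $F$ run through a Følner net of the discrete abelian group $G$. The factor on the right tends pointwise to $1$, which proves (iv). ∎

**Proof of Theorem 5.2.** The conditions are sufficient by Theorem 5.1, Theorem 3.4 and Lemma 6.3.

For necessity, assume that neither group is abelian of rank at most $2$. Then each group has three independent cocycles. For an abelian one, they are given by homomorphisms. A nonabelian one has no open abelian subgroup of finite index, by connectedness in the Lie case and by the Malcev completion in the discrete case. It therefore has an irreducible unitary representation of dimension greater than $4$. This gives an irreducible orthogonal representation of dimension at least $3$ over its commutant, and Lemma 4.3 applies.

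If one of the groups has rank at least $3$, we may call it $H$. Corollary 4.4 then gives a $2$-symmetric kernel that is not approximable. This proves (ii), and also (i) in this case.

It remains to prove (i) when both groups are nonabelian of rank at most $2$. Let $\mathfrak h$ be the Lie algebra of $H$, or of its Malcev completion. It is nonabelian and generated by two elements, so $\mathfrak h/[\mathfrak h,[\mathfrak h,\mathfrak h]]$ is the Heisenberg algebra. We obtain a continuous homomorphism
$$
h\mapsto\begin{pmatrix}1&\ell_1(h)&u_{12}(h)\\0&1&\ell_2(h)\\0&0&1\end{pmatrix}
$$
with $\ell_1,\ell_2$ linearly independent. The functions $u_{12}$, $u_{21}=\ell_1\ell_2-u_{12}$ and $u_{jj}=\ell_j^2/2$ satisfy (6). The existence of such functions is preserved by a linear change of coordinates, so $H$ has a nilpotent frame with areas and $d=2$. Apply Corollary 4.5(i) with the representation of $G$ found above. ∎

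**Proof of Corollary 5.3.** Part (i) follows from Theorem 5.1, Lemma 4.3 and Corollary 4.4.

For (ii), the proof of Corollary 4.4 shows that $\mathfrak P$ is not approximable. Both $\mathfrak P$ and $\|u\|\|v\|$ are nonnegative, so the integrability of their sum implies that of each. On the resulting spaces of measures, the first defines a semi-inner product [8, Theorem 3.8] and the second an inner product [8, Corollary 3.11]. Hence the sum is PDI-Characteristic.

If the sum were approximable, then dilating both variables by $t$ and dividing by $t^4$ would show that $\mathfrak P+t^{-2}\|u\|\|v\|$ is approximable. Letting $t\to\infty$ gives a contradiction.

For (iii), identify $X$ and $Y$ with $\mathbb Z^3$. The kernels $T_i(\mathfrak P)$ would be translation invariant. This contradicts the proof of Corollary 4.4 with $G=H=\mathbb Z^3$. ∎

**Proof of Corollary 5.4.** The lift is approximable by Theorem 3.3.

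Let $s_1,s_2,s_3$ be free generators. Restrict all forms to the span of the nine measures $(\delta_{s_m}-\delta_e)\otimes(\delta_{s_j}-\delta_e)$, and complexify. The matrix of a product form becomes $\frac12(A\otimes A'+\bar A\otimes\bar A')$, with $A$ and $A'$ positive semidefinite. It lies in the convex cone generated by the projections onto product vectors in $\mathbb C^3\otimes\mathbb C^3$.

This cone has a compact base, so it is closed, and each of its nonzero elements has a nonzero product vector in its range. By (2), the matrix of the lifted kernel has range (11), which contains no such vector. ∎
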